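\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm,fullpage}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\ldim}{Ldim}
\DeclareMathOperator{\VCdim}{VCdim}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\pa}{par}

\begin{document}

\title{Global Stability and Sample Compression\\ at Doubly Logarithmic Cost}
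\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The binary classes that admit stable learners are those of finite Littlestone dimension. Blondal, Gao, Hatami, and Hatami, and independently Hopkins and Moran, extended this characterization to agnostic learning with a stability parameter $\rho$ that depends on the excess error. The price of stability is much less well understood. For a finite class $\cH$ of VC dimension $d$, the known general learners may pay an amount polynomial in $\log|\cH|$, in the sample size or in $\log(1/\rho)$, even when $d$ is constant.

We reduce this price exponentially. First, we prove that every finite class has a proper agnostic learner that uses $k=O(d\log\log|\cH|)$ examples and is $\rho$-globally stable with $\rho=(\epsilon/\log|\cH|)^{O(k)}$. At constant accuracy, the VC dimension therefore determines the cost of global stability up to doubly logarithmic factors.

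Second, we prove that every finite class has a sample compression scheme of size $O(d\log\log|\cH|)$. For finite classes, this establishes the sample compression conjecture up to a factor of $\log\log|\cH|$, and it removes the factor $2^d$ from a bound of Moran, Shpilka, Wigderson, and Yehudayoff (FOCS 2015). The scheme is proper, applies to noisy samples, and recovers exactly the empirical risk minimizer selected by any prescribed tie-breaking order.

Both results come from one construction, based on spanning trees of low crossing number.
\end{abstract}

\section{Introduction}

We consider binary classification over a domain $X$. A \emph{hypothesis} is a function $h:X\to\set{0,1}$, and an \emph{example} is a pair $z=(x,y)\in X\times\set{0,1}$. We say that $h$ is \emph{correct} on $z$ if $h(x)=y$, and \emph{wrong} on $z$ otherwise. For a distribution $\cD$ over examples and a class $\cH\subseteq\set{0,1}^X$, write
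\[
\cL_\cD(h)\coloneqq\Pr_{\bm z\sim\cD}[h\text{ is wrong on }\bm z]
\qquad\text{and}\qquad
\cL_\cD(\cH)\coloneqq\inf_{h\in\cH}\cL_\cD(h).
\]
The difference $\cL_\cD(h)-\cL_\cD(\cH)$ is the \emph{excess error} of $h$. A \emph{sample} $S$ is a finite sequence of examples, and $\cL_S(h)$ is the fraction of them on which $h$ is wrong. A \emph{learning rule} $\bm\cA$ is a randomized map from samples to hypotheses. It is \emph{proper} if all its outputs lie in $\cH$. Random variables appear in boldface, $[n]$ denotes $\set{1,\dots,n}$, and $\log$ has base $2$.

\paragraph{Global stability.}
Bun, Livni, and Moran~\cite{BLM20} introduced global stability as a step towards differentially private learning. It asks that one accurate hypothesis, determined by the distribution, be returned with noticeable probability. We use the agnostic version of~\cite{CCMY24,BGHH25}, and give the accuracy to the learner as an input.

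\begin{definition}[$\rho$-Global Stability]\label{def:stability}
A learning rule $\bm\cA$ is a \emph{$\rho$-globally stable agnostic learner} for $\cH$, with sample size $n$ and excess error $\epsilon$, if every distribution $\cD$ has a hypothesis $h$ such that
\[
\cL_\cD(h)\le\cL_\cD(\cH)+\epsilon
\qquad\text{and}\qquad
\Pr_{\bm S\sim\cD^n}[\bm\cA(\bm S)=h]\ge\rho.
\]
\end{definition}

Blondal, Gao, Hatami, and Hatami~\cite{BGHH25} and Hopkins and Moran~\cite{HM25} proved that such learners exist for every $\epsilon$, with some $\rho(\epsilon)>0$, exactly when the Littlestone dimension $\ldim(\cH)$ is finite. Ordinary learning needs only $O(\VCdim(\cH))$ examples at constant accuracy. How much more does stability cost?

The two parameters $n$ and $\rho$ must be considered together. For a finite class, a uniformly random guess has $n=0$ and $\log(1/\rho)=\log|\cH|$. The replicable learner of Bun \emph{et al.}~\cite{BGH23} uses $\poly(\log|\cH|)$ examples. The learners of~\cite{GGKM21,HM25} have $n$ and $\log(1/\rho)$ polynomial in $\ldim(\cH)$, which can be of order $\log|\cH|$ already at VC dimension one. Thus none of these general bounds brings $n+\log(1/\rho)$ below a polynomial in $\log|\cH|$ for all classes of constant VC dimension.

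Some dependence on $|\cH|$ is unavoidable. A stable learner yields a private one~\cite{BLM20}, and privately learning thresholds requires $\Omega(\log^*|\cH|)$ examples~\cite{ALMM19}.

\paragraph{Sample compression.}
A similar gap appears in an older problem, which originates with Littlestone and Warmuth~\cite{LW86}.

\begin{definition}[Sample Compression]\label{def:compression}
A \emph{sample compression scheme} for $\cH$ consists of two maps. The \emph{compressor} sends a sample $S$ to a set $P$ of examples from $S$ and a binary string $b$. The \emph{reconstructor} sends $(P,b)$ to a hypothesis. This hypothesis must be correct on all of $S$ whenever some member of $\cH$ is. The \emph{size} of the scheme is the largest value of $|P|+|b|$.
\end{definition}

The sample compression conjecture~\cite{FW95,War03} asserts that size $O(d)$ is attainable for every class of VC dimension $d$. The halving algorithm gives size $\log|\cH|$~\cite{FW95}, and boosting~\cite{Fre95} retains $O(d\log m)$ examples from a sample of size $m$. Moran, Shpilka, Wigderson, and Yehudayoff~\cite{MSWY15} constructed schemes that retain $O(d\,2^d\log\log|\cH|)$ examples. Moran and Yehudayoff~\cite{MY16} then showed that $O(d\,d^*)$ examples suffice, where the dual VC dimension $d^*$ may be exponential in $d$. To our knowledge, no earlier general bound is both polynomial in $d$ and doubly logarithmic in $|\cH|$.

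\paragraph{Main result.}
We show that $O(d\log\log|\cH|)$ examples suffice for both tasks. Given a linear order on $\cH$, the \emph{earliest empirical risk minimizer} of a sample $S$ is the first member of $\cH$ that makes the fewest mistakes on $S$.

\begin{theorem}[Main Theorem]\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $\cH$ be a finite class with $|\cH|\ge4$, and put
\[
d\coloneqq\max\set{2,\VCdim(\cH)}
\qquad\text{and}\qquad
k\coloneqq\big\lceil d\ln\log|\cH|\big\rceil.
\]
\begin{itemize}
\item[(i)] For every $\epsilon\in(0,1)$, the class $\cH$ has a proper $\rho$-globally stable agnostic learner with sample size $k$, excess error $\epsilon$, and
\[
\rho\ge\left(\frac{\epsilon}{\log|\cH|}\right)^{Ck}.
\]
\item[(ii)] For every linear order on $\cH$, there is a compression scheme that retains at most $k$ examples and $\lceil 1+d\log(128k)\rceil$ bits, and reconstructs the earliest empirical risk minimizer of every sample. Its size is $O(d\log\log|\cH|)$.
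\end{itemize}
\end{theorem}

At constant $\epsilon$, part~(i) gives $n+\log(1/\rho)=O(d(\log\log|\cH|)^2)$. The following standard argument shows that the factor $d$ is necessary for \emph{every} class. So the VC dimension determines the least value of $n+\log(1/\rho)$ up to a factor of $O((\log\log|\cH|)^2)$.

\begin{proposition}\label{prop:lower}
Let $v=\VCdim(\cH)\ge1$. A $\rho$-globally stable learner for $\cH$ with sample size $n$ and excess error $1/8$ has $n\ge v/2$ or $\rho\le e^{-v/16}$.
\end{proposition}
\begin{proof}
Label a shattered set of $v$ points uniformly at random, and let $\cD$ be uniform on the resulting examples. Then $\cL_\cD(\cH)=0$. Suppose $n<v/2$, and condition on the sample and the output. There are $u>v/2$ unseen points, and their labels are still independent and uniform. An output of loss at most $1/8$ is wrong on at most $v/8\le u/4$ of them. By Hoeffding's inequality, this has probability at most $e^{-u/8}\le e^{-v/16}$. On the other hand, for each labelling the learner attains loss at most $1/8$ with probability at least $\rho$.
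\end{proof}

Part~(ii) gives schemes of size $\poly(d)$ for all classes with at most $2^{2^{\poly(d)}}$ members. Any counterexample to the polynomial version of the conjecture must therefore be larger than this. A class over $\set{0,1}^N$ has $\log|\cH|=O(dN)$ by the Sauer--Shelah lemma, so our scheme has size $O(d\log(dN))$, compared with $O(dN)$ from halving. Corollary~\ref{cor:countable} gives a version for countably infinite classes.

\paragraph{Candidate lists.}
Both parts of Theorem~\ref{thm:main} follow from one combinatorial statement. It assigns a list of candidates to each set of examples. A candidate that is not first in its list has an earlier rival, and \emph{any} example on which it beats this rival keeps it in the next list.

\begin{theorem}\label{thm:lists}
Let $\cH$, $d$, and $k$ be as in Theorem~\ref{thm:main}, fix a linear order on $\cH$, and put $B\coloneqq2(128k)^d$. There are subclasses $V_P\subseteq\cH$, indexed by the finite sets $P$ of examples, with the following properties.
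\begin{itemize}
\item[(a)] $V_\emptyset=\cH$, and every member of $V_P$ is correct on all of $P$.
\item[(b)] If $h\in V_P$ is not the earliest member of $V_P$, then there is an earlier $g\in V_P$ such that every example $z$ on which $h$ is correct and $g$ is wrong satisfies $z\notin P$ and $h\in V_{P\cup\set z}$.
\item[(c)] If $|P|=k$, then $|V_P|\le B$.
\end{itemize}
\end{theorem}

The closest earlier argument is that of~\cite{MSWY15}, to which we owe the idea of repeatedly shrinking $\log|\cH|$ by a fixed proportion using Haussler's packing theorem. They apply that theorem to the dual class, which causes the factor $2^d$. We instead use the spanning trees of low crossing number of Welzl~\cite{Wel88} and Chazelle and Welzl~\cite{CW89}. Such trees were applied to sign-rank by Alon, Moran, and Yehudayoff~\cite{AMY16}. Our contribution is to make the tree respect a prescribed order and to recurse on the edges crossed by one example.

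\paragraph{Relation to list replicability and privacy.}
Global stability can be converted into list replicability~\cite{CMY23,BGHH25} and into differential privacy~\cite{BLM20}. These conversions multiply the sample size by at least $1/\rho$, so they do not preserve our bound. In particular, we do not decide whether $\poly(d,\log\log|\cH|)$ examples suffice for private learning. For that problem, Stemmer and Tsfadia~\cite{ST26} recently proved a lower bound of $\Omega(\log\log\log|\cH|)$ at VC dimension two. Nor do we settle the sample compression conjecture, since the factor $\log\log|\cH|$ remains.

\subsection{Preliminaries: VC Dimension, Duality, and Packing}

A class $\cH$ \emph{shatters} a set $Y\subseteq X$ if every function from $Y$ to $\set{0,1}$ is the restriction of a member of $\cH$. The \emph{VC dimension} $\VCdim(\cH)$ is the largest size of a shattered set. Passing to a subclass cannot increase it.

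Call two points \emph{equivalent over} a class $V$ if each member of $V$ gives them the same label. Let $X_V$ contain one point from each equivalence class. The \emph{dual class} of $V$ consists of the functions $h\mapsto h(x)$ on $V$, and so has $|X_V|$ members.

Assouad~\cite{Ass83} proved that if $\VCdim(V)\le d$, then the dual class has VC dimension less than $2^{d+1}$. By the Sauer--Shelah lemma~\cite{Sau72}, a class of VC dimension at most $r$ on $N$ elements has at most $(N+1)^r$ members. Together these give
\begin{equation}\label{eq:dual}
\log|X_V|\le2^{d+1}\log(|V|+1).
\end{equation}

\begin{theorem}[Packing, \cite{Hau95}]\label{thm:haussler}
Let $\mu$ be a distribution on a finite set, let $\delta\in(0,1]$, and let $V$ be a class on that set of VC dimension at most $d$. If $\Pr_{\bm x\sim\mu}[g(\bm x)\ne h(\bm x)]\ge\delta$ for all distinct $g,h\in V$, then $|V|\le e(d+1)(2e/\delta)^d$.
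\end{theorem}

For $d\ge1$, we have $e(d+1)\le(2e)^d$, so this bound is at most $(30/\delta)^d$. Hence any $j\ge2$ members of a class of VC dimension at most $d$ include two distinct members $g,h$ with
\begin{equation}\label{eq:close}
\Pr_{\bm x\sim\mu}[g(\bm x)\ne h(\bm x)]\le30\,j^{-1/d}.
\end{equation}

For the rest of the paper, $\cH$, $d$, $k$, and $B$ are as in Theorems~\ref{thm:main} and~\ref{thm:lists}, and $T\coloneqq\log|\cH|$. Since $\VCdim(\cH)\le T$ and $T\ge2$, we have
\begin{equation}\label{eq:parameters}
2\le d\le T,\qquad d\le2k,\qquad k\le T\ln T+1\le T^2.
\end{equation}
Replacing a point by its representative in $X_\cH$ does not change the loss of any member of $\cH$. We may therefore assume that $X=X_\cH$. In particular, $X$ is finite.

\section{Theorem~\ref{thm:lists}: Candidate lists from low-crossing trees}\label{sec:lists}

We first outline the construction. We arrange a class in a tree in which every hypothesis has an earlier parent, and in which each point of $X$ separates few hypotheses from their parents. Suppose we are shown an example on which an unknown hypothesis is correct and its parent is wrong. Then the number of possibilities for that hypothesis drops from $N$ to $O(N^{1-1/d})$. We build a new tree on the remaining possibilities and repeat.

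The next lemma is Welzl's reweighting argument~\cite{Wel88,CW89}, with the order deciding which endpoint of each new edge is removed.

\begin{lemma}[Ordered low-crossing trees]\label{lem:tree}
Let $V$ be a linearly ordered class with $N\ge1$ members and $\VCdim(V)\le d$, where $d\ge2$. Let $V^+$ be $V$ without its earliest member. There is a map $\pa_V:V^+\to V$ such that $\pa_V(h)$ is always earlier than $h$, and
\[
\big|\set{h\in V^+:h(x)\ne\pa_V(h)(x)}\big|\le128\,N^{1-1/d}
\qquad\text{for all }x\in X.
\]
\end{lemma}
\begin{proof}
If $N\le2^{7d}$, then $N\le128N^{1-1/d}$, and any choice of earlier parents works. So assume that $N>2^{7d}$. It suffices to treat the points of $X_V$.

Give each point of $X_V$ weight $1$, and call every member of $V$ \emph{active}. As long as there are $j\ge2$ active hypotheses, do the following.
\begin{enumerate}
\item Let $\mu$ be the distribution on $X_V$ proportional to the current weights. Choose distinct active hypotheses $g,h$ satisfying~\eqref{eq:close}, named so that $g$ is earlier than $h$.
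\item Set $\pa_V(h)\coloneqq g$ and make $h$ inactive.
\item Double the weight of every point at which $g$ and $h$ differ.
\end{enumerate}
The earliest member of $V$ stays active throughout, so every other member receives an earlier parent.

The step with $j$ active hypotheses multiplies the total weight by at most $1+30j^{-1/d}$. Moreover,
\[
\sum_{j=2}^Nj^{-1/d}\le\int_0^Nu^{-1/d}\,du=\frac{N^{1-1/d}}{1-1/d}\le2N^{1-1/d}.
\]
Let $c(x)$ be the number of hypotheses that differ from their parents at $x$. The final weight of $x$ is $2^{c(x)}$, and it cannot exceed the total weight. Thus
\[
2^{c(x)}\le|X_V|\exp\big(60N^{1-1/d}\big),
\qquad\text{which gives}\qquad
c(x)\le\log|X_V|+87N^{1-1/d}.
\]

It remains to bound the first term. We have $2^d<N^{1/7}$. Also, $\ln N\le\frac{14}5N^{5/14}$, and so $\log(N+1)\le1+\log N\le6N^{5/14}$. By~\eqref{eq:dual},
\[
\log|X_V|\le2N^{1/7}\cdot6N^{5/14}=12N^{1/2}\le12N^{1-1/d}.
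\]
Hence $c(x)\le99N^{1-1/d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lists}]
Each nonempty $V\subseteq\cH$ inherits the order of $\cH$. Fix a map $\pa_V$ for it as in Lemma~\ref{lem:tree}. For an example $z$, let
\[
V[z]\coloneqq\set{h\in V^+:h\text{ is correct on }z\text{ and }\pa_V(h)\text{ is wrong on }z},
\]
and let $\emptyset[z]\coloneqq\emptyset$. The lemma gives
\begin{equation}\label{eq:shrink}
|V[z]|\le128\,|V|^{1-1/d}.
\end{equation}
Define the lists by induction on $|P|$:
\[
V_\emptyset\coloneqq\cH
\qquad\text{and}\qquad
V_P\coloneqq\bigcup_{z\in P}V_{P\setminus\set z}[z]\quad\text{for }P\ne\emptyset.
\]
The union makes it unnecessary to remember the order in which the examples of $P$ were chosen.

Property~(a) follows by induction. A member of $V_{P\setminus\set z}[z]$ is correct on $z$ by definition. It is correct on $P\setminus\set z$ because it belongs to $V_{P\setminus\set z}$.

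For~(b), take $g\coloneqq\pa_{V_P}(h)$, and suppose that $h$ is correct and $g$ is wrong on $z$. Since $g\in V_P$, property~(a) shows that $z\notin P$. Therefore $h\in V_P[z]\subseteq V_{P\cup\set z}$.

For~(c), define
\[
a_0\coloneqq T
\qquad\text{and}\qquad
a_{j+1}\coloneqq\log(128k)+\Big(1-\frac1d\Big)a_j.
\]
We show by induction that $|V_P|\le2^{a_j}$ whenever $|P|=j\le k$. This is clear for $j=0$. If $|P|=j+1\le k$, then $V_P$ is a union of at most $k$ sets. By~\eqref{eq:shrink}, each has size at most $128\cdot2^{(1-1/d)a_j}$, so $|V_P|\le2^{a_{j+1}}$.

Finally, summing the geometric series and using $k\ge d\ln T$, we obtain
\[
a_k\le d\log(128k)+e^{-k/d}\,T\le d\log(128k)+1=\log B.\qedhere
\]
\end{proof}

\section{Theorem~\ref{thm:main}~(i): Global stability from few examples}\label{sec:stability}

A small compression scheme does not by itself give a stable learner, because different samples may be decoded to different hypotheses. Two features of Theorem~\ref{thm:lists} let us overcome this. The order is ours to choose, and in property~(b) every example that favours $h$ over its rival works equally well. We will choose the order so that such examples always have noticeable probability.

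\begin{definition}[Record]\label{def:record}
Fix a linear order on $\cH$, a distribution $\cD$, and $\gamma>0$. A hypothesis $h\in\cH$ is a \emph{$\gamma$-record} if
\[
\cL_\cD(g)\ge\cL_\cD(h)+\gamma\qquad\text{for every }g\in\cH\text{ earlier than }h.
\]
\end{definition}

The proof has two steps. We first find a short list of orders such that every distribution has an accurate record in one of them. We then show that $k$ random examples lead to any given $\gamma$-record with probability at least $\gamma^k$.

The first step combines two known ideas. Selecting the first accurate hypothesis in a random order is the method behind the finite-class learner of~\cite{BGH23}. Replacing a random choice by a few fixed ones is the argument of Newman~\cite{New91}.

\begin{lemma}[Few orders suffice]\label{lem:orders}
Let $\epsilon\in(0,1)$ and $\gamma\coloneqq\epsilon/(3T)$. There are $s=O(2^dT^4/\epsilon^2)$ linear orders on $\cH$ such that every distribution $\cD$ has, in at least one of them, a $\gamma$-record of excess error at most $\epsilon$.
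\end{lemma}
\begin{proof}
Let $m\coloneqq\lceil2\ln(4|\cH|)/\gamma^2\rceil=O(T^3/\epsilon^2)$. For a sample $S$ of size $m$, write $\cL_S(\cH)\coloneqq\min_{h\in\cH}\cL_S(h)$. Call an order \emph{good for $S$} if some $h\in\cH$ satisfies
\begin{equation}\label{eq:good}
\cL_S(h)\le\cL_S(\cH)+2\gamma T
\qquad\text{and}\qquad
\cL_S(g)\ge\cL_S(h)+2\gamma\ \text{ for all }g\text{ earlier than }h.
\end{equation}

\begin{claim}\label{claim:good}
For each $S$, a uniformly random order is good with probability at least $1/2$.
\end{claim}
\begin{proof}
For integers $t\ge0$, let
\[
G_t\coloneqq\set{h\in\cH:\cL_S(h)\le\cL_S(\cH)+2\gamma t}.
\]
These sets are nonempty and increasing. Some $t\in\set{0,\dots,\lfloor T\rfloor}$ has $|G_{t+1}|\le2|G_t|$, since otherwise $|G_{\lfloor T\rfloor+1}|>2^{\lfloor T\rfloor+1}>|\cH|$. Fix such a $t$.

With probability at least $1/2$, the earliest member $h$ of $G_{t+1}$ belongs to $G_t$. In that case, $h$ satisfies the first condition in~\eqref{eq:good}. Every earlier $g$ lies outside $G_{t+1}$, so
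\[
\cL_S(g)>\cL_S(\cH)+2\gamma(t+1)\ge\cL_S(h)+2\gamma.\qedhere
\]
\end{proof}

There are $(2|X|)^m$ samples of size $m$. Draw $s\coloneqq\lfloor m\log(2|X|)\rfloor+1$ independent random orders. By Claim~\ref{claim:good}, the probability that some sample has no good order among them is at most $(2|X|)^m2^{-s}<1$. Fix orders for which this does not occur. Since $X=X_\cH$, the bound~\eqref{eq:dual} gives $\log(2|X|)=O(2^dT)$, and hence $s=O(2^dT^4/\epsilon^2)$.

Now let $\cD$ be any distribution. By Hoeffding's inequality and a union bound, a random sample of size $m$ satisfies
\[
|\cL_S(g)-\cL_\cD(g)|\le\gamma/2\qquad\text{for all }g\in\cH
\]
with probability at least $1-2|\cH|e^{-m\gamma^2/2}\ge1/2$. Fix one such sample $S$. It is used only in the analysis. Take one of our orders that is good for $S$, and let $h$ be as in~\eqref{eq:good}. Then $h$ is a $\gamma$-record for $\cD$, and its excess error is at most $2\gamma T+\gamma\le\epsilon$.
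\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}~(i)]
Let $\gamma$ and the $s$ orders be as in Lemma~\ref{lem:orders}. For $r\in[s]$, let $V^r_P$ be the lists that Theorem~\ref{thm:lists} provides for the $r$-th order. On a sample $(z_1,\dots,z_k)$, the learning rule $\bm\cA$ proceeds as follows.
\begin{enumerate}
\item Choose $\bm r\in[s]$, $\bm j\in\set{0,\dots,k}$, and $\bm i\in[B]$ uniformly and independently.
\item Output the $\bm i$-th member, in the $\bm r$-th order, of $V^{\bm r}_{\set{z_1,\dots,z_{\bm j}}}$. If there is no such member, output a fixed hypothesis of $\cH$.
\end{enumerate}
This rule is proper. Let $\cD$ be any distribution. Choose $r\in[s]$ and a $\gamma$-record $h$ in the $r$-th order whose excess error is at most $\epsilon$. We work with this order and omit the superscript $r$.

Let $(\bm z_1,\dots,\bm z_k)\sim\cD^k$ and $\bm P_j\coloneqq\set{\bm z_1,\dots,\bm z_j}$, with $\bm P_0=\emptyset$. Call a set $P$ \emph{final} if $h$ is among the first $B$ members of $V_P$.

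\begin{claim}\label{claim:final}
With probability at least $\gamma^k$, one of $\bm P_0,\dots,\bm P_k$ is final.
\end{claim}
\begin{proof}
Let $\mathcal E_j$ be the event that at least one of the following holds:
\begin{itemize}
\item one of $\bm P_0,\dots,\bm P_j$ is final;
\item $|\bm P_j|=j$ and $h\in V_{\bm P_j}$.
\end{itemize}
This event depends only on the first $j$ examples, and $\mathcal E_0$ always holds.

Let $j<k$, and condition on values of the first $j$ examples for which $\mathcal E_j$ holds. If a final set has already appeared, then $\mathcal E_{j+1}$ holds. Otherwise $|P_j|=j$, and $h$ belongs to $V_{P_j}$ but is not its earliest member. Let $g$ be the earlier hypothesis given by Theorem~\ref{thm:lists}~(b). The next example is independent of the previous ones, and $h$ is a $\gamma$-record, so
\[
\Pr[h\text{ is correct and }g\text{ is wrong on }\bm z_{j+1}]\ge\cL_\cD(g)-\cL_\cD(h)\ge\gamma.
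\]
When this happens, property~(b) gives $|\bm P_{j+1}|=j+1$ and $h\in V_{\bm P_{j+1}}$. Thus $\Pr[\mathcal E_{j+1}]\ge\gamma\Pr[\mathcal E_j]$, and so $\Pr[\mathcal E_k]\ge\gamma^k$.

Finally, if $|\bm P_k|=k$ and $h\in V_{\bm P_k}$, then $\bm P_k$ is final by Theorem~\ref{thm:lists}~(c).
\end{proof}

On the event of Claim~\ref{claim:final}, at least one value of $(\bm r,\bm j,\bm i)$ makes the learner output $h$. Therefore
\[
\Pr_{\bm S\sim\cD^k}[\bm\cA(\bm S)=h]\ge\frac{\gamma^k}{s(k+1)B}.
\]
By~\eqref{eq:parameters} and $T/\epsilon\ge2$, each of $\gamma^{-k}$, $s$, $k+1$, and $B\le2(128T^2)^d$ is at most $(T/\epsilon)^{O(k)}$, with absolute implied constants. This proves the theorem.
\end{proof}

Definition~\ref{def:stability} places no condition on the other outputs of the learner. As observed in~\cite{BGHH25}, a validation step makes them accurate as well. Since our learner is proper, this costs only the ordinary agnostic sample complexity.

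\begin{corollary}\label{cor:pac}
For all $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$, the class $\cH$ has a proper learner with sample size
\[
O\left(d\log\log|\cH|+\frac{d+\log(1/\delta)}{\epsilon^2}\right)
\]
whose output has excess error at most $\epsilon$ with probability at least $1-\delta$, and which is $\rho$-globally stable at excess error $\epsilon$ with $\rho=(\epsilon/\log|\cH|)^{O(k)}$.
\end{corollary}
\begin{proof}
Run the learner of Theorem~\ref{thm:main}~(i) with excess error $\epsilon/4$. Draw an independent sample $\bm Q$ of size $O((d+\log(1/\delta))/\epsilon^2)$. By uniform convergence~\cite{SB14}, with probability at least $1-\delta$ we have $|\cL_{\bm Q}(g)-\cL_\cD(g)|\le\epsilon/8$ for all $g\in\cH$.

Keep the learner's output if its loss on $\bm Q$ is within $\epsilon/2$ of the minimum over $\cH$. Otherwise return a minimizer. On the above event, the result has excess error at most $3\epsilon/4$, and any output of excess error at most $\epsilon/4$ is kept. The stability parameter thus decreases by a factor of at most two.
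\end{proof}

\section{Theorem~\ref{thm:main}~(ii): Compressing the empirical risk minimizer}\label{sec:compression}

For compression, we may select the examples ourselves. It is then enough that each earlier rival loses to the target on a single example of the sample.

\begin{proof}[Proof of Theorem~\ref{thm:main}~(ii)]
Let $V_P$ be the lists of Theorem~\ref{thm:lists} for the given order. They do not depend on the sample. On input $(P,i)$ with $i\in[B]$, the reconstructor returns the $i$-th member of $V_P$, or a fixed member of $\cH$ if there is none.

Let $S$ be any sample, and let $h$ be its earliest empirical risk minimizer. Every hypothesis $g$ earlier than $h$ makes strictly more mistakes on $S$. Hence $S$ contains an example on which $h$ is correct and $g$ is wrong.

The compressor starts with $P=\emptyset$, so that $h\in V_P$. While $|P|<k$ and $h$ is not the earliest member of $V_P$, it takes the hypothesis $g$ from Theorem~\ref{thm:lists}~(b), and adds to $P$ an example of $S$ on which $h$ is correct and $g$ is wrong. By that property, each step increases $|P|$ by one and preserves $h\in V_P$.

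When the process stops, either $h$ is the earliest member of $V_P$, or $|P|=k$ and $|V_P|\le B$. In both cases, the position $i$ of $h$ in $V_P$ is at most $B$. The compressor sends $(P,i)$, and the reconstructor returns $h$.

The index takes $\lceil\log B\rceil=\lceil1+d\log(128k)\rceil$ bits. Since $k\le T^2$ by~\eqref{eq:parameters}, the total size is $O(d\log T)=O(d\log\log|\cH|)$.
\end{proof}

Because the order can be prescribed, the theorem also applies to countable classes. The size then depends on the position of the hypothesis being recovered.

\begin{corollary}\label{cor:countable}
Let $\set{h_1,h_2,\dots}$ be a countably infinite class of VC dimension at most $d$, where $d\ge2$, listed without repetition. There is a single compression scheme with the following property. If the earliest empirical risk minimizer of a sample is $h_i$, then the scheme reconstructs $h_i$ from $O(d\log\log(i+3))$ examples and bits.
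\end{corollary}
\begin{proof}
Let $t\ge1$ be the least integer with $i\le2^{2^t}$. Then $h_i$ is also the earliest empirical risk minimizer among the first $2^{2^t}$ hypotheses. Send $t$ in unary, followed by the message that Theorem~\ref{thm:main}~(ii) produces for this finite class. The total size is $O(dt)=O(d\log\log(i+3))$.
\end{proof}

For example, suppose that hypotheses are described by binary strings, and list them by the length of their shortest descriptions. A sample consistent with a hypothesis of description length $b\ge2$ is then compressed to size $O(d\log b)$.

\end{document}
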